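# When Uniqueness Implies Levitin-Polyak Well-Posedness for Weakly Closed Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a monotone mapping with nonempty convex values and weakly closed graph on a real reflexive Banach space $X$. We prove that all uniquely solvable generalized mixed variational inequalities governed by $F$ are strongly Levitin-Polyak well-posed if and only if $F$ is coercive on some closed subspace of finite codimension. The same condition is necessary for weak well-posedness. Suppose that it holds, that $X$ is $s$-uniformly convex, that the convex term is finite and continuous, and that the solution set is nonempty and bounded. Then the Kuratowski measure of the $\epsilon$-approximating solution set is $O(\epsilon^{1/(2s)})$. This exponent is attained in $\ell_s$, and no rate is valid in all reflexive spaces. The proofs use a closed graph theorem: weakly closed monotone mappings on a Banach space are all compact-valued and norm upper semicontinuous in the interior of their domains exactly when the space does not contain $\ell_1$.

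*2020 Mathematics Subject Classification.* 49J40, 49K40, 47H05, 47H08, 46B20.

*Key words and phrases.* Generalized mixed variational inequality, Levitin-Polyak well-posedness, weakly closed graph, measure of noncompactness, inclusion problem, fixed point problem.

## 1. Introduction

A minimization problem is well-posed in the sense of Tykhonov [20] when it has a single minimizer that attracts all minimizing sequences. Levitin and Polyak [15] asked the same of sequences that are only asymptotically feasible, and the resulting property is called Levitin-Polyak (LP) well-posedness.

Fang, Huang and Yao [11] and Ceng and Yao [6] studied well-posedness of mixed variational inequalities in Hilbert spaces, together with the associated inclusion and fixed point problems. Hu and Fang [14] showed that in $\mathbf R^n$, under suitable assumptions, LP well-posedness amounts to unique solvability. Li and Xia [16] treated compact-valued mappings in reflexive Banach spaces. Whether uniqueness implies well-posedness is still regarded as a central question; see [7]. In infinite dimensions, norm convergence is usually obtained from an assumption on the mapping at small scales, such as uniform monotonicity [17] or Browder's condition $(S)_+$ [4].

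Ceng, Xia and Yao [5] proposed to do without compactness by assuming that the monotone mapping $F$ is locally bounded and has a weakly closed graph. Their Theorem 6.1 states that uniqueness, weak LP well-posedness and strong LP well-posedness are then equivalent. Some further hypothesis is needed. For example, let $F$ be the diagonal operator $\Lambda e_n=e_n/n$ on $\ell_2$, and take the unit ball as constraint set. The only solution is $0$, but $\{e_n\}$ is an approximating sequence. It is therefore natural to ask for which $F$ the equivalence is true. One may also ask how fast the measure of noncompactness of the approximating solution sets, used in [5] to characterize well-posedness, must tend to zero.

We answer both questions for weakly closed monotone mappings with nonempty convex values on a reflexive space. The equivalence holds for all constraint sets and convex terms exactly when
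$$\inf_{u\in F(y)}\langle u,y\rangle\to+\infty\quad\text{as }\|y\|\to\infty$$
within some closed subspace of finite codimension (Theorem 4.2). Thus a condition at infinity controls the problem at every point and every scale. Under this condition, in an $s$-uniformly convex space, every problem with a finite continuous convex term and a nonempty bounded solution set obeys the rate $\epsilon^{1/(2s)}$. The rate improves to $\epsilon^{1/s}$ for subdifferentials, and both exponents are optimal (Theorems 5.1 and 5.3). In Hilbert spaces they are $1/4$ and $1/2$.

These results rest on the regularity theory of Section 3, which shows that weak closedness itself produces compactness, precisely in the Banach spaces not containing $\ell_1$. Section 6 gives the consequences for inclusion and fixed point problems.

## 2. Preliminaries

All Banach spaces are real. The space $X$ is reflexive, except in Definition 2.1, inequality (2.1), Lemma 3.1 and Theorem 3.2. We write $B_X$ for its closed unit ball, and $\to$ and $\rightharpoonup$ for strong and weak convergence. Standard facts about basic sequences can be found in [1].

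Let $K\subset X$ be closed and convex. Let $\phi:X\to\mathbf R\cup\{+\infty\}$ be convex and lower semicontinuous, with $K\cap\operatorname{dom}\phi\ne\emptyset$. For $F:X\to2^{X^*}$ we consider

$$\mathrm{GMVI}(F,\phi,K):\ \text{find }x\in K\text{ and }u\in F(x)\text{ with }\langle u,x-y\rangle+\phi(x)-\phi(y)\le0\quad\forall y\in K.$$

The set of solutions $x$ is denoted by $S$. The domain and range of $F$ are $D(F)$ and $R(F)$.

**Definition 2.1.** A mapping $F:X\to2^{X^*}$ is

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in F(x)$ and $v\in F(y)$;

(ii) *weakly closed* if, whenever $x_n\rightharpoonup x$, $u_n\in F(x_n)$ and $\{u_n\}$ is bounded, all weak* cluster points of $\{u_n\}$ lie in $F(x)$;

(iii) *coercive on a subspace* $Y$ if $\inf_{u\in F(y)}\langle u,y\rangle\to+\infty$ as $\|y\|\to\infty$, $y\in Y$;

(iv) *of class* $(S)_+$ if $x_n\rightharpoonup x$, $u_n\in F(x_n)$ and $\limsup_n\langle u_n,x_n-x\rangle\le0$ imply $x_n\to x$.

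In a reflexive space, (ii) says that the graph is sequentially closed for the weak topologies, and so it passes to $F^{-1}$. We shall often assume:

**(H)** $F$ is monotone and weakly closed, and $F(x)$ is nonempty and convex for every $x\in X$.

A monotone mapping is locally bounded at each interior point $z$ of its domain [19]. Suppose that $\emptyset\neq F(z+h)\subset LB_{X^*}$ for $\|h\|\le\rho$. Testing monotonicity against these points gives
$$\rho\|u\|\le\langle u,x-z\rangle+L(\|x-z\|+\rho)\qquad\forall x\in X,\ u\in F(x).\tag{2.1}$$

**Definition 2.2** (see [5], with $\alpha=0$). A sequence $\{x_n\}\subset\operatorname{dom}\phi$ is *LP approximating* if $d(x_n,K)\to0$ and there are $u_n\in F(x_n)$ and $0<\epsilon_n\to0$ with
$$\langle u_n,x_n-y\rangle+\phi(x_n)-\phi(y)\le\epsilon_n\qquad\forall y\in K.$$
The problem is *strongly (weakly) LP well-posed in the generalized sense* if $S\neq\emptyset$ and each such sequence has a subsequence converging strongly (weakly) to a point of $S$. If in addition $S$ is a singleton, it is *strongly (weakly) LP well-posed*.

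We call $\{x_n\}$ a *relaxed approximating sequence* if the same conditions hold with right-hand side $\epsilon_n(1+\|x_n-y\|)$.

Let $\Omega(\epsilon)$ be the set of $x\in\operatorname{dom}\phi$ with $d(x,K)\le\epsilon$ for which some $u\in F(x)$ satisfies
$$\langle u,x-y\rangle+\phi(x)-\phi(y)\le\epsilon\qquad\forall y\in K.$$
The Kuratowski measure $\mu(A)$ is the infimum of the numbers $d$ such that finitely many sets of diameter less than $d$ cover $A$. If $\mu(A)>4t>0$, then $A$ contains a sequence with mutual distances at least $2t$. Hence, if $A$ is also bounded,
$$\text{there are }x_n\in A\text{ and }x\text{ with }x_n\rightharpoonup x\text{ and }\|x_n-x\|\ge t.\tag{2.2}$$

The next result is the usual Minty lemma; compare [5, Proposition 2.7].

**Proposition 2.3.** *Under (H), a point $z\in K\cap\operatorname{dom}\phi$ belongs to $S$ if and only if*
$$\langle v,z-y\rangle+\phi(z)-\phi(y)\le0\qquad\forall y\in K,\ v\in F(y).$$
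*In particular, $S$ is closed and convex.*

*Proof.* Necessity follows from monotonicity. Conversely, fix $y\in K\cap\operatorname{dom}\phi$ and choose $v_n\in F(z+(y-z)/n)$. Convexity gives $\langle v_n,z-y\rangle+\phi(z)-\phi(y)\le0$. The sequence $\{v_n\}$ is bounded, so some element of $F(z)$ satisfies the same inequality. The expression is affine and weakly continuous on the weakly compact convex set $F(z)$, and concave in $y$. The minimax theorem [10] gives one element of $F(z)$ that serves for all $y$. □

The space $X$ is *$s$-uniformly convex*, $s\ge2$, if its modulus of convexity is at least $c\epsilon^s$. It is *$q$-uniformly smooth*, $1<q\le2$, if its modulus of smoothness is at most $C\tau^q$. These properties are dual when $1/s+1/q=1$. Let $J_r$ be the subdifferential of $\|\cdot\|^r/r$. By [21], the two properties give, respectively, constants $c_s,C_q>0$ such that
$$\|y+z\|^s\ge\|y\|^s+s\langle j,z\rangle+c_s\|z\|^s\qquad(j\in J_sy),\tag{2.3}$$
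$$\|y+z\|^q\le\|y\|^q+q\langle J_qy,z\rangle+C_q\|z\|^q.\tag{2.4}$$

We apply these with $y=y_m$ bounded and $z=z_n\rightharpoonup0$. After passing to a subsequence of $\{y_m\}$, the functionals in the middle term converge weakly. That term then tends to zero when first $m\to\infty$ and then $n\to\infty$. By *passing to a diagonal* we mean choosing $m=m(n)\to\infty$ so fast that finitely many estimates for such iterated limits hold along the resulting sequence.

## 3. Compactness and Continuity of Weakly Closed Monotone Mappings

In this section the values of $F$ need not be convex. We start with two known properties of spaces without $\ell_1$; for the first, see [9].

**Lemma 3.1.** *Let $X$ be a Banach space containing no isomorphic copy of $\ell_1$.*

(i) *If $\{u_n\}\subset X^*$ is bounded and not relatively norm compact, then along a subsequence $\langle u_n,e_n\rangle\ge c>0$ for some weakly null $\{e_n\}\subset B_X$.*

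(ii) *If $\{z^n_m\}$ is a bounded double sequence and $z^n_m\rightharpoonup0$ as $m\to\infty$ for every $n$, then $z^{n_k}_{m_k}\rightharpoonup0$ for some indices with $n_k\to\infty$.*

*Proof.* (i) Along a subsequence, $d(u_n,\operatorname{span}\{u_j:j<n\})>2c$ for some $c>0$. Choose $b_n\in B_X$ with $\langle u_n,b_n\rangle>2c$ and $\langle u_j,b_n\rangle=0$ for $j<n$. By Rosenthal's $\ell_1$ theorem we may assume that $\{b_n\}$ is weakly Cauchy. Put $e_n=(b_n-b_{n+1})/2$.

(ii) In a separable space without $\ell_1$, every point of the weak closure of a bounded set is the weak limit of a sequence from that set [3, 18]. Apply this to $(0,0)$ and the set $\{(z^n_m,1/n)\}$, within its closed linear span in $X\times\mathbf R$. □

**Theorem 3.2.** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ contains no isomorphic copy of $\ell_1$;*

(ii) *every weakly closed monotone $F:X\to2^{X^*}$ has a norm compact value, and is norm-to-norm upper semicontinuous, at each interior point of $D(F)$.*

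*Proof.* (i) ⇒ (ii). Take the point to be $0$, and choose $\rho,L>0$ with $\emptyset\ne F(x)\subset LB_{X^*}$ for $\|x\|\le\rho$. Since $F$ is weakly closed, it suffices to show that $\{u_n\}$ is relatively compact whenever $u_n\in F(x_n)$ and $x_n\to0$. Suppose that this fails. By Lemma 3.1(i) we may assume that
$$\|x_n\|\le\rho,\qquad\|e_n\|\le1,\qquad e_n\rightharpoonup0,\qquad\langle u_n,e_n\rangle\ge c>0.$$

Call a sequence $\{(p_m,v_m,z_m)\}$ *admissible* if $p_m\in\rho B_X$, $p_m\to0$, $v_m\in F(p_m)$ and $z_m\rightharpoonup0$. Define
$$\nu(y)=\inf\ \liminf_m\big(2L\|y+z_m\|-\langle v_m,z_m\rangle\big),$$
where the infimum is over all admissible sequences. The bracket is at least $L\|z_m\|-2L\|y\|$, and $z_m=0$ is allowed. Hence $|\nu(y)|\le2L\|y\|$, and $\nu$ is $2L$-Lipschitz. We claim that
$$\liminf_n\nu(y+\theta e_n)\ge\nu(y)+\theta c\qquad\forall y\in X,\ \theta\in[0,1].\tag{3.1}$$

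Pass to a subsequence realizing the lower limit. For each $n$ choose an admissible sequence such that, for all $m$,
$$2L\|y+\theta e_n+z^n_m\|-\langle v^n_m,z^n_m\rangle\le\nu(y+\theta e_n)+1/n.\tag{3.2}$$
The preceding bounds show that $\{z^n_m\}$ is bounded uniformly in $n$ and $m$. Put
$$t_n=(\|x_n\|+1/n)^{1/2},\qquad\tau_n=t_n^{1/2},\qquad w^n_m=t_ne_n+\tau_nz^n_m.$$
For large $n$, all $w^n_m$ lie in $\rho B_X$. Choose $g^n_m\in F(w^n_m)$. Monotonicity against $(p^n_m,v^n_m)$ gives
$$\langle g^n_m-v^n_m,z^n_m\rangle\ge-2L(t_n+\|p^n_m\|)/\tau_n.$$
Every weak* cluster point $g$ of $\{g^n_m\}_m$ lies in $F(t_ne_n)$. Monotonicity against $(x_n,u_n)$ then gives
$$\langle g,e_n\rangle\ge c-2L\|x_n\|/t_n.$$
After discarding finitely many $m$ for each $n$, we therefore have
$$\langle g^n_m,\theta e_n+z^n_m\rangle\ge\theta c+\langle v^n_m,z^n_m\rangle-\delta_n,\qquad\text{where }\delta_n\to0.\tag{3.3}$$
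Along the indices given by Lemma 3.1(ii), the triples $(w^n_m,g^n_m,\theta e_n+z^n_m)$ form an admissible sequence. Using it in the definition of $\nu(y)$, we obtain (3.1) from (3.2) and (3.3).

Since $\nu$ is Lipschitz, (3.1) holds uniformly on compact sets of pairs $(y,\theta)$. We can thus choose $n_1<n_2<\cdots$ so that
$$\nu\Big(\sum_{j\le k}\theta_je_{n_j}\Big)\ge\nu\Big(\sum_{j<k}\theta_je_{n_j}\Big)+\theta_kc-2^{-k-1}c$$
for all $\theta_1,\dots,\theta_k\in[0,1]$. Every convex combination $y$ of the $e_{n_j}$ then satisfies $2L\|y\|\ge\nu(y)\ge c/2$. This contradicts Mazur's theorem, since $e_{n_j}\rightharpoonup0$.

(ii) ⇒ (i). Suppose that $\{b_n\}\subset X$ is equivalent to the unit basis of $\ell_1$. The inclusion $\ell_1\to\ell_2$ is $2$-summing. Such operators extend to superspaces as $2$-summing operators, and they send weakly convergent sequences to norm convergent ones [8]. So there is an operator $V:X\to\ell_2$ with the latter property and $Vb_n=e_n$, where now $\{e_n\}$ is the unit basis.

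For $h\in\ell_2$, let $G(h)$ be the unique minimizer of $\frac12\langle\Lambda y,y\rangle-\langle h,y\rangle$ over $B_{\ell_2}$, with $\Lambda e_n=e_n/n$. The mapping $G$ is monotone and norm-to-weak continuous, with $G(0)=0$ and $G(e_n/n)=e_n$. Thus $F=V^*GV$ is monotone and weakly closed. It is not norm continuous at $0$, because $\langle F(b_n/n),b_n\rangle=1$. □

In $q$-uniformly smooth spaces there is a quantitative version.

**Theorem 3.3.** *Let $X$ be $q$-uniformly smooth, and let $F$ be monotone and weakly closed. Suppose that $\emptyset\ne F(x)\subset LB_{X^*}$ for $\|x-x_0\|\le2\rho$. Then*
$$\mu(F(A))\le CL\Big(\frac{\mu(A)}\rho\Big)^{\frac{q-1}{q+1}}\qquad\forall A\subset x_0+\rho B_X,$$
*where $C$ depends only on $X$.*

*Proof.* Put $C_1=1+8C_q^{1/q}$. Since $\mu(F(A))\le2L$, we may assume that $\mu(A)<\rho/(2C_1)$. Fix $\eta$ with $\mu(A)<\eta<\rho/(2C_1)$.

For $x\in x_0+\rho B_X$, let $\omega(x)$ be the supremum of $\limsup_n\|u_n-u\|$ over all sequences such that
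$$u_n\in F(x_n),\qquad x_n\rightharpoonup x,\qquad u_n\rightharpoonup u,\qquad\limsup_n\|x_n-x\|\le\eta.$$
Then $\omega(x)\le 2L$. Each sequence in $A$ has a weakly convergent subsequence of diameter less than $\eta$. So (2.2), applied to $F(A)$, gives $\mu(F(A))\le4\sup_x\omega(x)$.

Fix $x$, translate it to $0$, and suppose that $\omega=\omega(x)>0$. Choose a sequence as above with $\lim_n\|u_n-u\|>\omega/2$. Take unit vectors norming $u_n-u$, pass to a weakly convergent subsequence, subtract the limit and divide by two. This gives $e_n\in B_X$ with $e_n\rightharpoonup0$ and $\langle u_n,e_n\rangle\ge\omega/4$ for large $n$. Set $z_n=x_n+e_n/n$. Monotonicity and the definition of $\omega$ give, respectively,
$$\liminf_n\inf_{g\in F(z_n)}\langle g,e_n\rangle\ge\frac\omega4,\qquad\limsup_n\sup_{g\in F(z_n)}\langle g,z_n\rangle\le\omega\eta.\tag{3.4}$$
For the second estimate, note that $\langle g_n,z_n\rangle=\langle g_n-g,z_n\rangle+o(1)$ if $g_n\rightharpoonup g$.

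Let $N\ge1$ be the largest integer with $C_1\eta N^{1+1/q}\le\rho/2$. For $k=0,\dots,N$ we construct weakly null sequences $\{p_m\}$, $\{b_m\}$ and elements $v_m\in F(p_m)$ with
$$\limsup_m\|p_m\|\le C_1\eta k^{1+1/q},\qquad\limsup_m\|b_m\|^q\le C_qk,\qquad\liminf_m\langle v_m,b_m\rangle\ge\frac{k\omega}8.\tag{3.5}$$
For $k=0$ take $p_m=b_m=0$. Given the sequences for some $k<N$, assume that $v_m\rightharpoonup v$, and put
$$p_{n,m}=z_n+p_m+8\eta b_m,\qquad b_{n,m}=e_n+b_m.$$
The triangle inequality and (2.4) give the first two estimates for $k+1$ in the iterated limit. In particular, $\|p_{n,m}\|\le\rho$ for large $n$ and $m$. For $g_{n,m}\in F(p_{n,m})$, monotonicity against $(p_m,v_m)$ yields
$$\langle g_{n,m},b_{n,m}\rangle\ge\langle v_m,b_m\rangle+\langle g_{n,m},e_n\rangle-\frac{\langle g_{n,m}-v_m,z_n\rangle}{8\eta}.$$
As $m\to\infty$, the weak cluster points of $g_{n,m}$ lie in $F(z_n)$. Also $\langle v,z_n\rangle\to0$. By (3.4), the iterated lower limit of the right-hand side is at least $k\omega/8+\omega/4-\omega/8$. Passing to a diagonal completes the induction.

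For $k=N$, (3.5) gives $N\omega/8\le L(C_qN)^{1/q}$. Since $(2N)^{1+1/q}>\rho/(2C_1\eta)$, it follows that
$$\omega\le CL(\eta/\rho)^{(q-1)/(q+1)}.$$
Let $\eta\downarrow\mu(A)$. □

**Remark 3.4.** Fitzpatrick [12] proved that an everywhere defined monotone mapping on a reflexive space is single-valued and norm continuous on a dense $G_\delta$ set. Theorem 3.2 concerns every point. In particular, the everywhere defined weakly closed monotone mappings of [5] are automatically compact-valued and upper semicontinuous. The absence of $\ell_1$ plays a related role in the comparison of weak Hadamard and Fréchet differentiability of convex functions; see [2].

## 4. Conditions for Levitin-Polyak Well-Posedness of GMVI$(F,\phi,K)$

Assume (H) throughout this section. For $x,a\in X$ put
$$W_x(a)=\sup\{\langle u-v,a\rangle:\ u\in F(x+a),\ v\in F(x)\}\in[0,\infty).$$
Inequality (4.1) below lets us add weakly null sequences while keeping $W_x$ under control. In this way degeneracy at a small scale is carried to arbitrarily large scales.

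**Lemma 4.1.** *Let $x\in X$, $z_m\rightharpoonup0$, $u_m\in F(x+z_m)$ and $E=\limsup_mW_x(z_m)$.*

(i) *Suppose that $E<\infty$, $a\in X$ and $0<\lambda<1$. Then every sequence $g_m\in F(x+a+\lambda z_m)$ is bounded, and*
$$\limsup_mW_x(a+\lambda z_m)\le\frac{W_x(a)}{1-\lambda}+\lambda E.\tag{4.1}$$

(ii) $\limsup_mW_x(z_m/2)\le\frac12\limsup_m\langle u_m,z_m\rangle$.

(iii) *Suppose that $F$ is coercive on a closed subspace $Y$ of finite codimension. For each $M$ there is $R$, independent of $x$ and $\{z_m\}$, such that $W_0(x)\le M$ and $E\le1$ imply $\limsup_m\|z_m\|\le R$.*

*Proof.* If $E<\infty$, then $\{u_m\}$ is bounded by (2.1).

(i) Monotonicity gives
$$\Big\langle g_m-u_m,\ z_m-\frac a{1-\lambda}\Big\rangle\le0.$$
Hence (2.1), used at $z=x+a/(1-\lambda)$, shows that $\{g_m\}$ is bounded. For any $v_m\in F(x)$ we also get
$$\langle g_m-v_m,a+\lambda z_m\rangle\le\langle g_m-v_m,a\rangle+\frac\lambda{1-\lambda}\langle g_m-u_m,a\rangle+\lambda W_x(z_m).$$
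The weak cluster points of $\{g_m\}$ lie in $F(x+a)$, and those of $\{u_m\}$ and $\{v_m\}$ lie in $F(x)$. So both pairings on the right have upper limit at most $W_x(a)$. Since $g_m$ and $v_m$ were arbitrary, (4.1) follows.

(ii) By monotonicity,
$$W_x(z_m/2)\le\tfrac12\langle u_m,z_m\rangle+\tfrac12\sup_{v\in F(x)}|\langle v,z_m\rangle|.$$
The last term tends to zero, because $F(x)$ is norm compact by Theorem 3.2.

(iii) Let $P$ be a bounded projection onto $Y$. Put $y_m=Pz_m/2$ and $x_m=x+(I-P)z_m$, so that $y_m\rightharpoonup0$ and $x_m\to x$. For $g_m\in F(y_m)$, monotonicity gives
$$\langle g_m,y_m+x_m\rangle\le\langle u_m,y_m+x_m\rangle.$$
Thus $\langle g_m,y_m+x\rangle\le O(1)+o(1)\|g_m\|$, and (2.1) at $z=-x$ shows that $\{g_m\}$ is bounded. Its weak cluster points lie in $F(0)$. Therefore
$$\limsup_m\langle g_m,y_m\rangle\le E/2+W_0(x)\le M+1/2.$$
Choose $R$ so that $\langle g,y\rangle>M+1$ whenever $y\in Y$, $\|y\|\ge R/2$ and $g\in F(y)$. Since $z_m-2y_m\to0$, the assertion follows. □

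**Theorem 4.2.** *Let $X$ be reflexive and let $F$ satisfy (H). The following are equivalent:*

(i) *$F$ is coercive on some closed subspace of finite codimension;*

(ii) *$F$ is of class $(S)_+$;*

(iii) *for all $\phi$ and $K$ with $S$ nonempty and bounded, every relaxed approximating sequence has a subsequence converging strongly to a point of $S$;*

(iv) *for all $\phi$ and $K$, unique solvability of $\mathrm{GMVI}(F,\phi,K)$ implies its strong LP well-posedness;*

(v) *for all $\phi$ and $K$, unique solvability implies weak LP well-posedness;*

(vi) *for all $\phi$ and $K$, weak LP well-posedness implies strong LP well-posedness.*

*Proof.* (i) ⇒ (ii). Let $x_n\rightharpoonup x$, $u_n\in F(x_n)$ and $\limsup_n\langle u_n,x_n-x\rangle\le0$. Write $W=W_x$ and $a_n=(x_n-x)/2$. By Lemma 4.1(ii), $W(a_n)\to0$.

Let $\mathcal Z$ be the family of weakly null sequences $\{z_m\}$ with $W(z_m)\to0$, and put
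$$\beta(y)=\sup_{\{z_m\}\in\mathcal Z}\limsup_m\|y+z_m\|.$$
Lemma 4.1(iii) gives $R$ with $\|y\|\le\beta(y)\le\|y\|+R$. We claim that
$$\limsup_n\beta(y+a_n)\le\beta(y)\qquad\forall y\in X.\tag{4.2}$$

Pass to a subsequence realizing the upper limit. Choose $\lambda_n\in(0,1)$ with $\lambda_n\to1$ and $W(a_n)/(1-\lambda_n)\to0$. By the definition of $\beta$ and (4.1), for each $n$ there is $\{z^n_m\}_m\in\mathcal Z$ such that, for all $m$,
$$\|z^n_m\|\le R+1,\qquad\|y+a_n+z^n_m\|\ge\beta(y+a_n)-\frac1n,\qquad W(a_n+\lambda_nz^n_m)\le\frac{W(a_n)}{1-\lambda_n}+\frac1n.$$
Along the indices given by Lemma 3.1(ii), the vectors $a_n+\lambda_nz^n_m$ form a member of $\mathcal Z$. This proves (4.2).

Suppose that $a_n\not\to0$. By the Bessaga-Pełczyński selection principle, we may assume that $\{a_n\}$ is basic and bounded away from zero. Using (4.2) repeatedly, choose $n_1<n_2<\cdots$ with
$$\|a_{n_1}+\dots+a_{n_k}\|\le\beta(a_{n_1}+\dots+a_{n_k})\le R+1-2^{-k}.$$
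Basic sequences in a reflexive space are boundedly complete. Hence $\sum_ka_{n_k}$ converges, a contradiction. So $x_n\to x$.

(ii) ⇒ (i). Suppose that (i) fails. Every closed subspace of finite codimension then contains points $y_k$ with $\|y_k\|\to\infty$ and $\sup_k\langle g_k,y_k\rangle<\infty$ for suitable $g_k\in F(y_k)$. By monotonicity along rays, for each $n$ the subspace contains a unit vector $e_n$ such that
$$\langle u,e_n\rangle\le1/n\qquad\forall t\in[0,n],\ u\in F(te_n).\tag{4.3}$$
Choosing the subspaces successively as in Mazur's construction, we make $\{e_n\}$ basic. By reflexivity it is weakly null. Now (4.3) with $t=1$ contradicts (ii).

(ii) ⇒ (iii). Let $\{x_n\}$ be a relaxed approximating sequence, with associated $u_n$ and $\epsilon_n$. Fix $x^*\in S$, with associated $u^*\in F(x^*)$, and fix $R>\operatorname{diam}S$. To prove that $\{x_n\}$ is bounded we use the normalization of [5]. Condition $(S)_+$ is what prevents the normalized sequence from collapsing weakly to $x^*$.

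Suppose that $\|x_n\|\to\infty$ along a subsequence. For large $n$ put
$$t_n=R/\|x_n-x^*\|<1,\qquad z_n=x^*+t_n(x_n-x^*),$$
and take $g_n\in F(z_n)$. Monotonicity and convexity give
$$\langle g_n,z_n-x^*\rangle+\phi(z_n)-\phi(x^*)\le\epsilon_n(t_n+R).$$
Since $\phi$ is bounded below on bounded sets, (2.1) shows that $\{g_n\}$ is bounded. We may assume that $z_n\rightharpoonup z$ and $g_n\rightharpoonup g\in F(z)$. Then $z\in K\cap\operatorname{dom}\phi$, and
$$\limsup_n\langle g_n,z_n-z\rangle\le\phi(x^*)-\phi(z)-\langle g,z-x^*\rangle\le\phi(x^*)-\phi(z)-\langle u^*,z-x^*\rangle\le0.$$
By (ii), $z_n\to z$, so $\|z-x^*\|=R$.

For $y\in K\cap\operatorname{dom}\phi$ and $v\in F(y)$, consider the convex lower semicontinuous function $\langle v,\cdot-y\rangle+\phi(\cdot)-\phi(y)$. It is at most $0$ at $x^*$, and at most $\epsilon_n(1+\|x_n-y\|)$ at $x_n$. Hence it is at most $o(1)$ at $z_n$, and at most $0$ at $z$. Proposition 2.3 gives $z\in S$, contrary to the choice of $R$.

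Thus $\{x_n\}$ is bounded. Testing with $y=x^*$ and using (2.1), we see that $\{u_n\}$ and $\{\phi(x_n)\}$ are bounded. Along a subsequence, $x_n\rightharpoonup x\in K\cap\operatorname{dom}\phi$ and $u_n\rightharpoonup u\in F(x)$. Testing with $y=x$ gives $\limsup_n\langle u_n,x_n-x\rangle\le0$, so $x_n\to x$. Passing to the limit for each $y\in K$ shows that $x\in S$.

The implications (iii) ⇒ (iv), (iv) ⇒ (v) and (iv) ⇒ (vi) are immediate.

It remains to show that (v) and (vi) both fail when (ii) fails. These three statements are unchanged by translating the variable or subtracting a constant from $F$. By the theorem of Fitzpatrick quoted in Remark 3.4, we may therefore assume that $F(0)=\{0\}$. Since (i) implies (ii), condition (i) fails for this $F$. So there is a normalized weakly null basic sequence $\{e_n\}$ satisfying (4.3). For fixed $t>0$, every selection from the sets $F(te_n)$ is bounded by (2.1), and hence is weakly null.

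Let either $t_k=k$ for all $k$, or $t_k=1$ for all $k$. Choose inductively increasing indices $n_k\ge k^2$, the points $y_k=t_ke_{n_k}$, and $u_k\in F(y_k)$, so that
$$|\langle u_k,y_j\rangle|\le1/k,\qquad|\langle u_j,y_k\rangle|\le1/k\qquad(j<k).$$
By monotonicity and (4.3), we also have $0\le\langle u_k,y_k\rangle\le1/k$.

Let $K$ be the closed convex hull of $\{0,y_1,y_2,\dots\}$. Let $\phi=\sum_k2^{-k}e^*_{n_k}$, where the $e_n^*\in X^*$ are uniformly bounded extensions of the coefficient functionals. Then $\phi>0$ on $K\setminus\{0\}$. It follows that $0\in S$, and testing any solution with $y=0$ shows that $S=\{0\}$. Moreover,
$$\langle u_k,y_k-y\rangle+\phi(y_k)-\phi(y)\le2/k+2^{-k}t_k\qquad\forall y\in K,$$
so $\{y_k\}$ is LP approximating.

For $t_k=k$ this sequence is unbounded, and (v) fails. For $t_k=1$ the set $K$ is bounded. Every LP approximating sequence is then bounded, and its weak cluster points lie in $S$ by monotonicity and Proposition 2.3. The problem is therefore weakly LP well-posed, although $\|y_k\|=1$. So (vi) fails. □

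**Remark 4.3.** Under (H), Theorem 4.2 identifies exactly the mappings for which the conclusion of [5, Theorem 6.1] holds for all $\phi$ and $K$. That theorem assumes $\phi$ uniformly continuous. Here sufficiency needs no continuity of $\phi$, and necessity uses only continuous linear $\phi$. In finite dimensions, (i) holds with $Y=\{0\}$, in agreement with [14].

**Remark 4.4.** For linear $F$, the equivalence of (i) and (ii) is the familiar consequence of a Gårding inequality and scaling. For nonlinear $F$, weak closedness is essential. On $\ell_2$, let $P$ be the metric projection onto the unit ball. The mapping $I-P+\Lambda$ is Lipschitz, strictly monotone and coercive, yet it coincides on the ball with the ill-posed example of the Introduction. A precursor of (4.1) is the asymptotic additivity identity for weakly continuous duality mappings [13], whose proof uses the existence of a potential.

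## 5. Metric Estimates for Levitin-Polyak Well-Posedness

Theorem 3.6 of [5] characterizes generalized strong LP well-posedness by the conditions $\Omega(\epsilon)\ne\emptyset$ and $\mu(\Omega(\epsilon))\to0$. We now determine the speed of this convergence.

**Theorem 5.1.** *Let $X$ be $s$-uniformly convex. Let $F$ satisfy (H) and be coercive on a closed subspace of finite codimension. Suppose that $\phi$ is finite and continuous, and that $S$ is nonempty and bounded. Then*
$$\mu(\Omega(\epsilon))=O(\epsilon^{1/(2s)})\qquad\text{as }\epsilon\downarrow0.$$
*If in addition $F$ is the subdifferential of a continuous convex function, then $\mu(\Omega(\epsilon))=O(\epsilon^{1/s})$.*

*Proof.* By Theorem 4.2(iii) and Proposition 2.3, $S$ is compact and convex. Choose $\delta,L>0$ such that, on $U=S+2\delta B_X$, the mapping $F$ is bounded by $L$ and $\phi$ is $L$-Lipschitz. Then $W_0$ is bounded on $U$, so a single number $R$ serves in Lemma 4.1(iii) for all $x\in U$. By Theorem 4.2(iii), $\Omega(\epsilon)\subset S+\delta B_X$ for all sufficiently small $\epsilon\le\delta$.

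Fix such an $\epsilon$, and suppose that $\mu(\Omega(\epsilon))>4t>0$. By (2.2), there are $x_n\in\Omega(\epsilon)$, with associated $u_n\in F(x_n)$, such that $x_n\rightharpoonup x$ and $\|x_n-x\|\ge t$. We have $x\in S+\delta B_X$, and some $y\in K$ satisfies $\|y-x\|\le\epsilon$. Testing with this $y$ gives
$$\limsup_n\langle u_n,x_n-x\rangle\le\epsilon+L\epsilon+\phi(y)-\phi(x)\le(1+2L)\epsilon.$$
Put $W=W_x$, $a_n=(x_n-x)/2$ and $E=(1+L)\epsilon$. By Lemma 4.1(ii), $\limsup_nW(a_n)\le E$.

Let $N\ge2$ and $\lambda=1-1/N$. For $k=0,\dots,N$ there is a weakly null sequence $\{y^k_m\}$ with
$$\limsup_mW(y^k_m)\le kNE,\qquad\liminf_m\|y^k_m\|^s\ge c_s(t/2)^s\sum_{i=0}^{k-1}\lambda^{is}.\tag{5.1}$$
Indeed, start with $y^0_m=0$. Given $\{y^k_m\}$, apply (4.1) and (2.3) to $a_n+\lambda y^k_m$, and pass to a diagonal. Since $\lambda^i>1/3$ for $i<N$, we obtain
$$\liminf_m\|y^N_m\|\ge(c_sN)^{1/s}\,t/6.\tag{5.2}$$

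Take $N=\lfloor E^{-1/2}\rfloor$, which is at least $2$ for small $\epsilon$. By (5.1) and Lemma 4.1(iii), the right-hand side of (5.2) is at most $R$. Thus $t\le C\epsilon^{1/(2s)}$, with $C$ independent of $t$ and $\epsilon$. This proves the first assertion.

Now let $F=\partial f$. Fix $v\in F(x)$ and put $\psi(z)=f(x+z)-f(x)-\langle v,z\rangle\ge0$. For $g\in F(x+a_n+\lambda y^k_m)$, convexity gives
$$\psi(a_n+\lambda y^k_m)\le\psi(y^k_m)+\langle g-v,a_n\rangle.$$
By Lemma 4.1(i) and weak closedness, the last term has upper limit at most $W(a_n)$ as $m\to\infty$. So the same induction can be arranged to give also $\limsup_m\psi(y^k_m)\le kE$.

For $u\in F(x+y^N_m/2)$ we have $\langle u-v,y^N_m/2\rangle\le\psi(y^N_m)$. Lemma 4.1(ii) now yields $\limsup_mW(y^N_m/4)\le NE/2$. Take $N=\lfloor1/E\rfloor$. By Lemma 4.1(iii), the right-hand side of (5.2) is at most $4R$, and so $t\le C\epsilon^{1/s}$. □

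To prove optimality we need weakly closed monotone mappings that are not gradients. We write $r'=r/(r-1)$.

**Lemma 5.2.** *Let $1<r<\infty$ and $0<\gamma\le1$. Define $\Phi=\Phi_{r,\gamma}:\ell_r\to\ell_{r'}$ by*
$$(\Phi h)_k=\Big(\sum_{j\le k}|h_j|^r\Big)^\gamma|h_k|^{r-1}\operatorname{sgn}h_k.$$
*Then $\Phi$ is strictly monotone and weakly sequentially continuous, and*
$$\|\Phi h\|\le\|h\|^{r(1+\gamma)-1},\qquad\langle\Phi h,h\rangle\ge\tfrac12\|h\|^{r(1+\gamma)}.$$

*Proof.* Put $\sigma_k=\sum_{j\le k}|h_j|^r$. The norm estimate is immediate, and
$$\langle\Phi h,h\rangle=\sum_k\sigma_k^\gamma(\sigma_k-\sigma_{k-1})\ge\int_0^{\|h\|^r}\sigma^\gamma\,d\sigma.$$
Each coordinate of $\Phi h$ depends continuously on finitely many coordinates of $h$. Together with the norm estimate, this gives weak sequential continuity.

Let $\tilde h\ne h$, with partial sums $\tilde\sigma_k$, and put $D_k=\sigma_k-\tilde\sigma_k$, $D_0=0$. Discarding common initial zeros, we may assume that $\sigma_1+\tilde\sigma_1>0$. Convexity of $|\cdot|^r$ gives
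$$(\Phi h-\Phi\tilde h)_k(h_k-\tilde h_k)\ge\frac1r(\sigma_k^\gamma-\tilde\sigma_k^\gamma)(D_k-D_{k-1}),$$
with strict inequality when $h_k\ne\tilde h_k$. Now $\sigma_k^\gamma-\tilde\sigma_k^\gamma=m_kD_k$, where
$$m_k=\gamma\int_0^1(\theta\sigma_k+(1-\theta)\tilde\sigma_k)^{\gamma-1}\,d\theta$$
is finite, positive and nonincreasing in $k$. Summation by parts gives
$$2\sum_{k\le n}m_kD_k(D_k-D_{k-1})\ge\sum_{k\le n}m_k(D_k^2-D_{k-1}^2)=m_nD_n^2+\sum_{k<n}(m_k-m_{k+1})D_k^2\ge0.$$
Strict monotonicity follows. □

**Theorem 5.3.** *In the following sequence spaces, let $K$ be the cone of nonnegative elements and let $\phi=0$.*

(i) *For $s\ge2$, the mappings $\Phi_{s,1}$ and $J_s$ satisfy (H), are coercive on $\ell_s$, and have $S=\{0\}$. They satisfy $\mu(\Omega(\epsilon))\ge\epsilon^{1/(2s)}$ and $\mu(\Omega(\epsilon))\ge\epsilon^{1/s}$, respectively. Thus both exponents in Theorem 5.1 are optimal.*

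(ii) *Let $X=(\bigoplus_{n\ge3}\ell_n)_{\ell_2}$, and let $\omega$ be any positive function with $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$. There is a single-valued $F$ that satisfies (H), is coercive on the reflexive space $X$ and has $S=\{0\}$, such that*
$$\limsup_{\epsilon\downarrow0}\mu(\Omega(\epsilon))/\omega(\epsilon)=\infty.$$

*Proof.* (i) The space $\ell_s$ is $s$-uniformly convex. The stated properties of $\Phi_{s,1}$ follow from Lemma 5.2, and those of $J_s$ are standard. For $t>0$ we have $\Phi_{s,1}(te_n)=t^{2s-1}e_n$, and hence $te_n\in\Omega(t^{2s})$ for every $n$. These points have mutual distances at least $t$. For $J_s$ we have in the same way $te_n\in\Omega(t^s)$.

(ii) Choose $\epsilon_k\downarrow0$ with $\epsilon_k\le1/2$ and $\omega(\epsilon_k)\le4^{-k}$. Choose increasing $n_k\ge3$ with $\epsilon_k^{1/(n_k-1)}\ge1/2$. Put $c_{n_k}=2^{-k}$, and $c_n=0$ for all other $n$. Define $G:X^*\to X$ on the $n$th summand by
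$$(Gh)_n=c_nJ_{n'}h_n+\Phi_{n',\,1-2/n}(h_n).$$
By Lemma 5.2, $G$ is strictly monotone, with
$$\|Gh\|\le1+2\|h\|,\qquad\langle h,Gh\rangle\ge\tfrac12\|h\|^2.$$
It is weakly sequentially continuous for the same reason as $\Phi$. By the Browder-Minty theorem it is bijective. Hence $F=G^{-1}$ satisfies (H), is coercive on $X$, and has $S=\{0\}$.

Let $e_j$ denote the unit vectors of the summand with index $n_k$. The points
$$G(\epsilon_ke_j)=\big(2^{-k}\epsilon_k^{1/(n_k-1)}+\epsilon_k\big)e_j,\qquad j\in\mathbf N,$$
have norm at most $1$, and so belong to $\Omega(\epsilon_k)$. Therefore $\mu(\Omega(\epsilon_k))\ge2^{-k-1}\ge2^{k-1}\omega(\epsilon_k)$. □

## 6. Links with Levitin-Polyak Well-Posedness of Inclusion and Fixed Point Problems

For $T:X\to2^{X^*}$, let $\mathrm{IP}(T)$ be the problem $0\in T(x)$. Its approximating sequences are those with $d(0,T(x_n))\to0$, and well-posedness is defined from them as in Definition 2.2. For $T=F+\partial(\phi+\delta_K)$, where $\delta_K$ is the indicator function of $K$, this is the notion used in [5].

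**Theorem 6.1.** *Let $X$ be reflexive, and let $T$ be maximal monotone and weakly closed. The following are equivalent:*

(i) *$0$ is an interior point of $R(T)$;*

(ii) *$\mathrm{IP}(T)$ is strongly LP well-posed in the generalized sense;*

(iii) *$\mathrm{IP}(T)$ is weakly LP well-posed in the generalized sense.*

*If these hold and $X$ is $s$-uniformly convex, then there are $\rho,C>0$ such that*
$$\mu(T^{-1}(A))\le C\mu(A)^{1/(2s-1)}\qquad\forall A\subset\rho B_{X^*}.$$
*This exponent is optimal in $\ell_s$.*

*Proof.* Theorem 3.2, applied to $T^{-1}$, gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear.

If (iii) holds, then $0\in D(T^{-1})$. Moreover $T^{-1}$ is locally bounded at $0$, since otherwise some approximating sequence would tend to infinity in norm. A maximal monotone mapping on a reflexive space is never locally bounded at a boundary point of its domain [19, Theorem 1]. Hence (i) holds.

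The estimate is Theorem 3.3 for $T^{-1}$ on $X^*$, with $q=s/(s-1)$. For optimality take $T=\Phi_{s,1}$, which is maximal monotone and surjective, and $A=\{t^{2s-1}e_n:n\in\mathbf N\}$. Then $\mu(A)\le2t^{2s-1}$, whereas $\mu(T^{-1}(A))\ge t$. □

This example also shows that the exponent in Theorem 3.3 is optimal.

The mapping $F+\partial(\phi+\delta_K)$ need not be weakly closed, but Theorem 4.2 still applies to its inclusion problem. It also applies to the fixed point problem of [5]. For $X$ uniformly convex and $q$-uniformly smooth and $\lambda>0$, that problem is
$$x\in\Pi(J_qx-\lambda F(x)),\qquad\Pi=\big(J_q+\lambda\partial(\phi+\delta_K)\big)^{-1}.$$
Following [5, Definition 5.6], a sequence $\{x_n\}$ is LP approximating for it if there are $u_n\in F(x_n)$ such that $y_n=\Pi(J_qx_n-\lambda u_n)\in K$ satisfies
$$\|x_n-y_n\|\to0,\qquad r_n:=\langle u_n,x_n-y_n\rangle+\phi(x_n)-\phi(y_n)\to0.$$

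**Theorem 6.2.** *Let $X$ be reflexive. Let $F$ satisfy (H) and be coercive on a closed subspace of finite codimension, and let $S$ be nonempty and bounded. Then $\mathrm{IP}(F+\partial(\phi+\delta_K))$ is strongly LP well-posed in the generalized sense. If $X$ is uniformly convex and $q$-uniformly smooth, so is the fixed point problem, for every $\lambda>0$.*

*Proof.* By the definition of the subdifferential, both problems have solution set $S$. By Theorem 4.2(iii), it suffices to show that their approximating sequences are relaxed approximating sequences.

For the inclusion problem there are $u_n\in F(x_n)$ and $h_n\to0$ with $h_n-u_n\in\partial(\phi+\delta_K)(x_n)$. Hence $x_n\in K\cap\operatorname{dom}\phi$ and
$$\langle u_n,x_n-y\rangle+\phi(x_n)-\phi(y)\le\|h_n\|\,\|x_n-y\|\qquad\forall y\in K.$$

For the fixed point problem put $h_n=(J_qx_n-J_qy_n)/\lambda$. The mapping $J_q$ is $(q-1)$-Hölder continuous [5, Lemma 5.2], so $h_n\to0$. Since $h_n-u_n\in\partial(\phi+\delta_K)(y_n)$, we get
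$$\langle u_n,x_n-y\rangle+\phi(x_n)-\phi(y)\le r_n+\|h_n\|\big(\|x_n-y_n\|+\|x_n-y\|\big)\qquad\forall y\in K.$$
Also $d(x_n,K)\le\|x_n-y_n\|\to0$. □

**Remark 6.3.** Under the assumptions on $X$ and $F$ in Theorem 6.2, the variational inequality, the inclusion problem and the fixed point problem are each strongly LP well-posed exactly when $S$ is a singleton. This gives the three-way equivalence sought in [5], without the differentiability of $\phi$ assumed in its Theorems 4.5 and 5.9.

## References

[1] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] J. M. Borwein and M. Fabian, *On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability*, Canad. J. Math. **45** (1993), 1121–1134.

[3] J. Bourgain, D. H. Fremlin and M. Talagrand, *Pointwise compact sets of Baire-measurable functions*, Amer. J. Math. **100** (1978), 845–886.

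[4] F. E. Browder, *Nonlinear Operators and Nonlinear Equations of Evolution in Banach Spaces*, Proc. Sympos. Pure Math. **18**, Part 2, Amer. Math. Soc., Providence, 1976.

[5] L. C. Ceng, F. Q. Xia and J. C. Yao, *Levitin-Polyak well-posedness of noncompact generalized mixed variational inequalities in reflexive Banach spaces*, Pure Appl. Funct. Anal. **1** (2016), 475–503.

[6] L. C. Ceng and J. C. Yao, *Well-posedness of generalized mixed variational inequalities, inclusion problems and fixed-point problems*, Nonlinear Anal. **69** (2008), 4585–4603.

[7] S. Dey, A. Gibali and S. Reich, *Levitin-Polyak well-posedness for split equilibrium problems*, arXiv:2208.07126.

[8] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, Cambridge, 1995.

[9] G. Emmanuele, *A dual characterization of Banach spaces not containing $\ell^1$*, Bull. Polish Acad. Sci. Math. **34** (1986), 155–160.

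[10] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.

[11] Y. P. Fang, N. J. Huang and J. C. Yao, *Well-posedness of mixed variational inequalities, inclusion problems and fixed-point problems*, J. Global Optim. **41** (2008), 117–133.

[12] S. P. Fitzpatrick, *Continuity of nonlinear monotone operators*, Proc. Amer. Math. Soc. **62** (1977), 111–116.

[13] J.-P. Gossez and E. Lami Dozo, *Some geometric properties related to the fixed point theory for nonexpansive mappings*, Pacific J. Math. **40** (1972), 565–573.

[14] R. Hu and Y. P. Fang, *Levitin-Polyak well-posedness of variational inequalities*, Nonlinear Anal. **72** (2010), 373–381.

[15] E. S. Levitin and B. T. Polyak, *Convergence of minimizing sequences in conditional extremum problems*, Soviet Math. Dokl. **7** (1966), 764–767.

[16] X. B. Li and F. Q. Xia, *Levitin-Polyak well-posedness of a generalized mixed variational inequality in Banach spaces*, Nonlinear Anal. **75** (2012), 2139–2153.

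[17] L. Liu, W. M. Moursi and J. Vanderwerff, *Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting*, arXiv:2205.09040.

[18] E. Odell and H. P. Rosenthal, *A double-dual characterization of separable Banach spaces containing $\ell^1$*, Israel J. Math. **20** (1975), 375–384.

[19] R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.

[20] A. N. Tykhonov, *On the stability of the functional optimization problem*, USSR J. Comput. Math. Phys. **6** (1966), 631–634.

[21] H. K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. **16** (1991), 1127–1138.
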